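# Conditions for Superlinear Convergence of Variable Metric Methods at Degenerate Kuhn-Tucker Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Powell proved that a variable metric method for constrained optimization converges two-step superlinearly if its matrices are bounded and are accurate on the tangent space of the constraints. He assumed independent constraint gradients, strict complementarity, second order sufficiency and convergence of the iterates. We remove these four assumptions. We require twice continuously differentiable functions, unit step lengths, bounded matrices and multipliers, a convergent subsequence of iterates whose steps tend to zero, and a curvature condition on the steps, which follows either from Powell's hypotheses or from uniform positive definiteness. The tangent space may be that of any independent set of constraints that the subproblems satisfy asymptotically as equations. If this set spans all the active gradients, we obtain necessary and sufficient conditions for $p$-step superlinear convergence. The limit need not be an isolated solution, and the multipliers are not assumed to converge.

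## 1. Introduction

We study iterations for minimizing a function $F(x)$, $x\in\mathbb R^n$, subject to the constraints

$$c_i(x)=0,\quad i=1,\dots,m',\qquad c_i(x)\ge 0,\quad i=m'+1,\dots,m, \tag{1.1}$$

where all functions are twice continuously differentiable. We write $N(x)$ for the matrix with columns $\nabla c_i(x)$, and $L(x,\lambda)=F(x)-\lambda^Tc(x)$ for the Lagrangian function. Derivatives of $L$ are taken with respect to $x$, and norms are Euclidean.

Given $x_k$ and a symmetric matrix $B_k$, the basic variable metric method finds a step $d_k$ by minimizing

$$d^T\nabla F(x_k)+\tfrac12 d^TB_kd \tag{1.2}$$

subject to the linearizations of the constraints (1.1) at $x_k$. We let $\lambda_k$ be a vector of multipliers of this quadratic programming problem, and we put $G_k=\nabla^2L(x_k,\lambda_k)$. Our subject is the final rate of convergence, so we suppose throughout that the steps exist and are non-zero, and that

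$$x_{k+1}=x_k+d_k. \tag{1.3}$$

Let $P_k$ be the orthogonal projection onto the tangent space of the active constraints at $x_k$. Two measures of the error in $B_k$ are

$$\sigma_k=\|P_k(B_k-G_k)d_k\|,\qquad \hat\sigma_k=\|P_k(B_k-G_k)P_kd_k\|. \tag{1.4}$$

Powell [13] assumes that $x_k$ tends to a Kuhn-Tucker point $x^*$ where the active gradients are independent, and where strict complementarity and second order sufficiency hold. For bounded matrices, his Theorem 2 says that Q-superlinear convergence is equivalent to $\sigma_k=o(\|d_k\|)$, which extends work of Dennis and Moré [8] and of Boggs, Tolle and Wang [2]. His Theorem 3, a refinement of [12], says that $\hat\sigma_k=o(\|d_k\|)$ gives the two-step rate

$$\lim_{k\to\infty}\|x_{k+1}-x^*\|/\|x_{k-1}-x^*\|=0. \tag{1.5}$$

Two-step convergence is studied further, for such regular solutions, by Nocedal and Overton [11] and Byrd [6]. The examples of Byrd [5] and Yuan [19] show that a one-step rate cannot be expected.

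For one-step convergence the assumptions have since been weakened. Bonnans [4] dispenses with strict complementarity. Fernández, Izmailov and Solodov [9] dispense also with constraint qualifications. They assume that $(x_k,\lambda_k)$ converges, and that its limit satisfies second order sufficiency or, for equality constraints, has a noncritical multiplier. Sarabi [14] extends this theory to piecewise linear-quadratic composite problems. Wu, Wang and Hu [17] characterize the superlinear convergence of perturbed iterations, assuming primal-dual convergence and a local error bound. In each of these results a regularity property of the problem bounds $\|x-x^*\|$ by a multiple of a Kuhn-Tucker residual.

We show that no such property is needed when the matrices and multipliers are bounded and the matrices have positive curvature along the steps. The following is a special case of our results. Let $\{B_k\}$ be bounded and uniformly positive definite, let $\{\lambda_k\}$ be bounded, and let $(x_k,d_k)\to(x^*,0)$ on a subsequence. Define $P_k$ by any fixed set of constraints that are eventually active in the subproblems and have independent gradients at $x^*$. Then $\hat\sigma_k=o(\|d_k\|)$ implies that the whole sequence converges to $x^*$ at the rate (1.5), and $\sigma_k=o(\|d_k\|)$ implies Q-superlinear convergence. The remaining constraints may be degenerate in any way, and nothing is assumed about second derivatives at $x^*$. The general version has a weaker curvature condition, and it contains Theorem 3 of [13].

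The main difficulty is that the multipliers may change substantially on every iteration. In Section 2 we find that accurate matrices make certain values of the Lagrangian function increase. These values are nearly critical, and the nearly critical values of a polynomial are scarce, which yields a bound on the length of the calculated path. Semi-algebraic geometry has been applied to related methods by Bolte and Pauwels [3], for problems with semi-algebraic or tame data. Here it is applied only to Taylor polynomials, so it does not restrict the problem.

Section 3 deduces an error bound along the iterates and the rates of convergence. Section 4 gives examples in which one condition is dropped and convergence is only linear. Some consequences and limitations are noted in Section 5.

## 2. The Length of the Calculated Path

Let $s_k=c(x_k)+N(x_k)^Td_k$. The only properties of $d_k$ that we use are the Kuhn-Tucker conditions

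$$\nabla L(x_k,\lambda_k)+B_kd_k=0, \tag{2.1}$$

$$s_{ki}=0\ \ (i\le m'),\qquad s_{ki}\ge0,\ \ \lambda_{ki}\ge0,\ \ \lambda_{ki}s_{ki}=0\ \ (i>m'). \tag{2.2}$$

In particular $\lambda_k^Ts_k=0$ and $\lambda_j^Ts_k\ge0$ for all $j$ and $k$.

We fix a point $x^*$ and a set $J\subset\{1,\dots,m\}$, possibly empty, such that the gradients $\{\nabla c_i(x^*);\,i\in J\}$ are linearly independent. A subscript or superscript $J$ selects the corresponding columns or components. We let $P(x)$ be the orthogonal projection onto the null space of $N_J(x)^T$, and from now on $P_k=P(x_k)$ in the definitions (1.4). We abbreviate $a_k=\|d_k\|$ and $e_k=x_k-x^*$. Our conditions are as follows.

**(A)** The sequences $\{B_k\}$ and $\{\lambda_k\}$ are bounded, and $\liminf\,(\|e_k\|+a_k)=0$.

**(B)** $\|s_k^J\|=o(a_k)$. We express this as $\|s_k^J\|\le\zeta_ka_k$, where $\{\zeta_k\}$ is non-increasing and tends to zero.

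**(C)** There are constants $\beta>0$ and $\tau\ge0$ such that, for all large $k$,

$$d_k^TB_kd_k+\tau\|N_J(x_k)^Td_k\|^2\ge\beta a_k^2. \tag{2.3}$$

Condition (B) restricts only the choice of $J$. It holds with $\zeta_k=0$ if $J$ is empty, or if its constraints are active in every subproblem. Condition (C) holds for every $J$ if the matrices are uniformly positive definite. By taking limits in (2.1) and (2.2) on a subsequence provided by (A), we find that $x^*$ is a Kuhn-Tucker point, with a multiplier $\lambda^*$ say. Condition (B) then gives $c_J(x^*)=0$.

Let $U_\rho$ be the closed ball with centre $x^*$ and radius $\rho\le\rho_0$, where $\rho_0\le1$ is so small that $N_J(x)$ has independent columns in $U_{\rho_0}$. Thus $P(x)$ is Lipschitz continuous there. Let $\eta$ be $\rho$ plus the greatest oscillation in $U_\rho$ of any of the matrices $\nabla^2F$ and $\nabla^2c_i$, so that $\eta\to0$ as $\rho\to0$. The letter $M$ denotes positive constants, not always the same, that are independent of $k$ and $\rho$. We consider only iterations $k\ge k_0$, where $k_0$ is so large that (2.3) holds and $4\tau\zeta_k^2\le\beta$.

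Put $r_k=\nabla L(x_{k+1},\lambda_k)$. If $x_k,x_{k+1}\in U_\rho$, then Taylor's theorem and (2.1) give

$$\|c(x_{k+1})-s_k\|\le Ma_k^2,\qquad \|r_k-(G_k-B_k)d_k\|\le M\eta a_k,\qquad \|r_k\|\le Ma_k. \tag{2.4}$$

Hence, if $x_{k-1},x_k\in U_\rho$, we have

$$\|N_J(x_k)^Td_k\|=\|s_k^J-c_J(x_k)\|\le\zeta_ka_k+\zeta_{k-1}a_{k-1}+Ma_{k-1}^2. \tag{2.5}$$

We need two bounds on $a_k$. Both come from the identity

$$d_k^TB_kd_k=-d_k^T\nabla L(x_k,\lambda)+(\lambda_k-\lambda)^T\{s_k-c(x_k)\}, \tag{2.6}$$

which follows from (2.1) for every $\lambda\in\mathbb R^m$. First let $\lambda=\lambda_{k-1}$ and $x_{k-1},x_k\in U_\rho$. Since $(\lambda_k-\lambda_{k-1})^T(s_k-s_{k-1})\le0$, we find

$$d_k^TB_kd_k\le a_k\|r_{k-1}\|+M\|\lambda_k-\lambda_{k-1}\|\,a_{k-1}^2. \tag{2.7}$$

With (2.3)–(2.5) this gives $\frac12\beta a_k^2\le Ma_{k-1}(a_k+a_{k-1})$. Thus there is a constant $\Gamma\ge1$, independent of $\rho$, such that

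$$a_k\le\Gamma a_{k-1}\qquad\text{if } x_{k-1},x_k\in U_\rho. \tag{2.8}$$

Secondly let $\lambda=\lambda^*$ and $x_k\in U_\rho$. We have $(\lambda_k-\lambda^*)^T\{s_k-c(x^*)\}\le0$ and $c(x^*)-c(x_k)=-N(x_k)^Te_k+O(\|e_k\|^2)$. Moreover $\nabla L(x_k,\lambda^*)=O(\|e_k\|)$ and $N(x_k)(\lambda_k-\lambda^*)=B_kd_k+\nabla L(x_k,\lambda^*)$. Hence expression (2.6) is at most $M\|e_k\|(a_k+\|e_k\|)$. Because $\|N_J(x_k)^Td_k\|\le\zeta_ka_k+M\|e_k\|$, condition (C) yields

$$a_k\le M\|e_k\|\qquad\text{if } x_k\in U_\rho. \tag{2.9}$$

If $J$ were empty and $(x_k,\lambda_k)$ were known to converge, then (2.7) would show at once that $\sigma_k=o(a_k)$ implies $a_k=o(a_{k-1})$. In general, however, the last term of (2.7) is not small, so we turn to the values of the Lagrangian function.

For $x_k,x_{k+1}\in U_\rho$, let $\phi_k\in\mathbb R^m$ be the vector that vanishes outside $J$ and satisfies $N(x_{k+1})\phi_k=(I-P_{k+1})r_k$. Then $\|\phi_k\|\le Ma_k$. We define

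$$u_k=\lambda_k+\phi_k,\qquad v_k=L(x_{k+1},u_k),\qquad g_k=\nabla L(x_{k+1},u_k)=P_{k+1}r_k, \tag{2.10}$$

and we measure the residual of the iteration by the number

$$\omega_k=\|g_k\|+\zeta_ka_k+a_k^2. \tag{2.11}$$

Expression (2.4) and the Lipschitz continuity of $P(x)$ imply

$$\big|\,\|g_k\|-\sigma_k\big|\le M\eta a_k,\qquad \|c_J(x_{k+1})\|\le M\omega_k,\qquad \omega_k\le Ma_k. \tag{2.12}$$

Now let $x_{k-1},x_k,x_{k+1}\in U_\rho$. The equations $c(x_k)=s_k-N(x_k)^Td_k$ and $N(x_k)(u_k-u_{k-1})=g_{k-1}-\nabla L(x_k,u_k)$ give the identity

$$\begin{aligned}v_k-v_{k-1}={}&\{L(x_{k+1},u_k)-L(x_k,u_k)-d_k^T\nabla L(x_k,u_k)\}\\&+d_k^Tg_{k-1}+(u_{k-1}-u_k)^Ts_k.\end{aligned} \tag{2.13}$$

Since $(\lambda_{k-1}-\lambda_k)^Ts_k\ge0$ and $|(\phi_{k-1}-\phi_k)^Ts_k|\le M(a_{k-1}+a_k)\zeta_ka_k$, the second line is at least $-Ma_k(\omega_{k-1}+\omega_k)$. The term in braces is at least $\frac12d_k^TG_kd_k-M\eta a_k^2$, and (2.4) gives

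$$d_k^TG_kd_k\ge d_k^TB_kd_k+d_k^Tr_k-M\eta a_k^2. \tag{2.14}$$

By (2.5), both $\|N_J(x_k)^Td_k\|$ and $\|N_J(x_{k+1})^Td_k\|$ are at most $M(\omega_{k-1}+\omega_k)$. It follows that

$$\begin{aligned}d_k^TB_kd_k&\ge\beta a_k^2-M(\omega_{k-1}+\omega_k)^2,\\ d_k^Tr_k&=d_k^Tg_k+\phi_k^TN(x_{k+1})^Td_k\ge-Ma_k(\omega_{k-1}+\omega_k).\end{aligned} \tag{2.15}$$

We collect these bounds, and we apply the inequality between arithmetic and geometric means to the products $a_k(\omega_{k-1}+\omega_k)$. For all sufficiently small $\rho$ the result is

$$v_k-v_{k-1}\ge\tfrac14\beta a_k^2-M(\omega_{k-1}^2+\omega_k^2). \tag{2.16}$$

The change in the multipliers does not appear in this inequality.

The next lemma limits the time for which such increases can continue. It is a discrete form of the argument by which Kurdyka [10] and D'Acunto and Kurdyka [7] bound the lengths of gradient trajectories, and it is related to Yomdin's [18] theory of nearly critical values. We use three standard facts (see van den Dries [15], Chapters 2 and 3).

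(i) A set that is defined by polynomial inequalities, logical connectives and quantifiers over the real numbers is semi-algebraic.

(ii) The domain of a semi-algebraic function on an interval can be cut at finitely many points into open intervals, on each of which the function is continuous and is either constant or strictly monotonic.

(iii) If all the sets in a semi-algebraic family are finite, then their cardinalities are bounded.

**Lemma.** For each positive integer $\nu$ there is a number $Y$ with the following property. Let $f$ be a polynomial of degree at most four on $\mathbb R^\nu$, let $z_0,\dots,z_q$ be points of $Z=[-1,1]^\nu$ with $f(z_0)<\dots<f(z_q)$, and let $\gamma_j$ be a positive upper bound on both $\|\nabla f(z_{j-1})\|$ and $\|\nabla f(z_j)\|$. Then

$$\sum_{j=1}^q\min\left[1,\ \frac{f(z_j)-f(z_{j-1})}{\gamma_j}\right]\le Y. \tag{2.17}$$

**Proof.** For $t$ in the interval $f(Z)$, let $h(t)$ be the least value of $\|\nabla f\|$ on the compact set $\{z\in Z;\,f(z)=t\}$, and let $z(t)$ be the lexicographically first point that attains it. Call $t$ regular if it has an open neighbourhood in $\mathbb R$ on which $h$ and the components of $z$ are defined, and each of them is continuous and either constant or strictly monotonic. By (i) and (ii), only finitely many points of $f(Z)$ are irregular. These points form a semi-algebraic family whose parameters are the coefficients of $f$. Therefore, by (iii), their number is at most some $Y_0$ that depends only on $\nu$.

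Between consecutive irregular points every component of $z(t)$ is continuous and monotonic, so this piece of the curve has length at most $2\nu$. The total length of the pieces is at most $2\nu Y_0$.

At most $2Y_0$ of the intervals $[f(z_{j-1}),f(z_j)]$ contain an irregular point, and each contributes at most one to the sum. On any other of these intervals $h$ is monotonic, so it is bounded by the greater of its end values, and hence by $\gamma_j$. By integrating $\nabla f$ along the arc of $z(t)$ over this interval, we find that $f(z_j)-f(z_{j-1})$ is at most $\gamma_j$ times the length of the arc. The arcs do not overlap, so (2.17) holds with $Y=2(\nu+1)Y_0$. □

**Theorem 1.** If conditions (A), (B) and (C) hold, then there exist $\rho>0$, $K\ge1$ and $k_0$ such that

$$\sum_{j=k}^{l}a_j\le K\Big(a_k+\sum_{j=k}^{l}\omega_j\Big) \tag{2.18}$$

whenever $k_0\le k\le l$ and $x_k,\dots,x_{l+1}\in U_\rho$.

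**Proof.** First we find a positive integer $q$ and positive numbers $\varepsilon\le1$ and $\rho$ such that, if $x_k,\dots,x_{k+q+1}\in U_\rho$, then the inequalities

$$a_j>\tfrac12a_k,\qquad \omega_j\le\varepsilon a_k,\qquad j=k,\dots,k+q, \tag{2.19}$$

cannot all hold. In this argument the constants $M$ are also independent of $q$ and $\varepsilon$.

Suppose that (2.19) is true, and put $R=(q+1)\Gamma^qa_k$. By (2.8), both $a_j$ and $\|x_{j+1}-x_k\|$ are at most $R$ for $k\le j\le k+q$. Since $a_k\le2\rho$, and since $\rho$ will be chosen after $q$, we may assume that $R\le1$. Let $\hat F$ and $\hat c_i$ be the quadratic Taylor polynomials of $F$ and $c_i$ at $x_k$. At each $x_{j+1}$ their values are in error by at most $\eta R^2$, and their gradients by at most $\eta R$.

Let $\Lambda$ be a positive constant, independent of $k$, $q$, $\varepsilon$ and $\rho$, such that $\|\lambda_j\|\le\Lambda$ and $\|\phi_j\|\le\Lambda a_j$. Put $\pi_i(t)=t$ for $i\le m'$ and $\pi_i(t)=t^2$ for $i>m'$. We apply the lemma to the polynomial

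$$f(y,t,w)=\hat F(x_k+Ry)-\Lambda\sum_{i=1}^m\pi_i(t_i)\,\hat c_i(x_k+Ry)-\Lambda R\sum_{i\in J}w_i\,\hat c_i(x_k+Ry), \tag{2.20}$$

which has degree at most four in $\nu=n+m+|J|$ variables. For $k\le j\le k+q$ there is a point $z_j=(y,t,w)\in Z$ that satisfies

$$x_k+Ry=x_{j+1},\qquad \Lambda\pi_i(t_i)=\lambda_{ji},\qquad \Lambda Rw_i=\phi_{ji}. \tag{2.21}$$

Then $|f(z_j)-v_j|\le M\eta R^2$.

We estimate the derivatives of $f$ at $z_j$. The gradient with respect to $y$ has norm at most $R(\omega_j+M\eta R)$. The derivative with respect to $t_i$ is $-\Lambda\pi_i'(t_i)\hat c_i(x_{j+1})$. It vanishes if $i>m'$ and $\lambda_{ji}=0$. Otherwise $s_{ji}=0$, so by (2.4) its modulus is at most $M(a_j^2+\eta R^2)$. By (2.12), the derivative with respect to $w_i$ has modulus at most $MR(\omega_j+\eta R^2)$. Writing $E=(\varepsilon+\eta)R^2$, and using (2.16) and (2.19), we obtain

$$\|\nabla f(z_j)\|\le M(a_j^2+E),\qquad f(z_j)-f(z_{j-1})\ge\tfrac14\beta a_j^2-ME, \tag{2.22}$$

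where $j>k$ in the second inequality.

Now (2.19) gives $E/a_j^2\le4(\varepsilon+\eta)(q+1)^2\Gamma^{2q}$. Hence there is a constant $M_1\ge\beta$, independent of $q$, such that for every $q$ all sufficiently small $\varepsilon$ and $\rho$ give

$$\|\nabla f(z_j)\|\le M_1a_j^2,\qquad f(z_j)-f(z_{j-1})\ge\tfrac18\beta a_j^2. \tag{2.23}$$

By (2.8) we may take $\gamma_j=M_1\Gamma^2a_{j-1}^2$, and then $\frac18\beta a_j^2\le\gamma_j$. The lemma and the inequality between arithmetic and geometric means imply

$$\frac{8M_1\Gamma^2Y}{\beta}\ \ge\sum_{j=k+1}^{k+q}\Big(\frac{a_j}{a_{j-1}}\Big)^2\ \ge\ q\Big(\frac{a_{k+q}}{a_k}\Big)^{2/q}>\ \frac q4. \tag{2.24}$$

We choose $q\ge32M_1\Gamma^2Y/\beta$, and then $\varepsilon$ and $\rho$. This makes (2.19) impossible.

To deduce (2.18), we define indices $k=j(0)<j(1)<\cdots$, stopping at the first $i$ for which $j(i)+q>l$. Put $b_i=a_{j(i)}$. If some $j$ in $(j(i),j(i)+q]$ satisfies $a_j\le\frac12b_i$, we let $j(i+1)$ be such an index. Otherwise we let $j(i+1)=j(i)+q$. In that case $b_{i+1}\le\Gamma^qb_i$, and the failure of (2.19) gives $\omega_j>\varepsilon b_i$ for some $j$ in $[j(i),j(i+1)]$. Thus in both cases

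$$b_{i+1}\le\tfrac12b_i+\Gamma^q\varepsilon^{-1}\sum_{j=j(i)}^{j(i+1)}\omega_j. \tag{2.25}$$

Summation yields $\sum_ib_i\le2a_k+4\Gamma^q\varepsilon^{-1}\sum_{j=k}^l\omega_j$. Every integer of $[k,l]$ is in one of the intervals $[j(i),j(i)+q)$, so (2.8) gives $\sum_{j=k}^la_j\le q\Gamma^q\sum_ib_i$. The theorem follows. □

## 3. Superlinear Convergence

The term $a_k$ on the right of (2.18) still allows a linear rate. We remove it by comparing $v_k$ with $F(x^*)$. The result takes the place of the error bounds of [9] and [17], but it concerns the calculated sequence instead of a neighbourhood of the solution.

**Theorem 2.** If conditions (A), (B) and (C) hold, and if $x_k\to x^*$, then there is a constant $K_1$ such that, for all large $k$,

$$\|x_{k+1}-x^*\|\le\sum_{j>k}a_j\le K_1\sum_{j\ge k}\omega_j. \tag{3.1}$$

**Proof.** Write $e=e_{k+1}$, $S=\sum_{j>k}a_j$ and $\Omega=\sum_{j\ge k}\omega_j$. We may suppose that $\Omega$ is finite. The triangle inequality and Theorem 1 give

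$$\|e\|\le S\le K(a_{k+1}+\Omega). \tag{3.2}$$

Let $I_k=J\cup\{i;\,\lambda_{ki}\ne0\}$. For large $k$ this is one of the sets that occur infinitely often. Let $I$ be such a set, and take limits over the iterations with $I_k=I$. Since $s_k\to c(x^*)$, we find that $c_i(x^*)=0$ for $i\in I$. Since $\nabla L(x^*,\lambda_k)\to0$, the vector $\nabla F(x^*)$ is in the span of $\{\nabla c_i(x^*);\,i\in I\}$.

It follows, for large $k$, that $L(x^*,u_k)=F(x^*)$, and that $\nabla L(x^*,u_k)=N(x^*)\psi_k$ for some $\psi_k$ that vanishes outside $I_k$. We take the shortest such vector. Because there are only finitely many index sets, it satisfies

$$\|\psi_k\|\le M\|\nabla L(x^*,u_k)\|\le M(\omega_k+\|e\|). \tag{3.3}$$

Moreover, expressions (2.2), (2.4) and (2.12) imply

$$|e^T\nabla c_i(x^*)|\le|c_i(x_{k+1})|+M\|e\|^2\le M(\omega_k+\|e\|^2),\qquad i\in I_k. \tag{3.4}$$

We apply the trapezoidal rule to the derivative of $L(\cdot,u_k)$ along the segment from $x^*$ to $x_{k+1}$. As $\{u_k\}$ is bounded, we obtain

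$$\begin{aligned}|v_k-F(x^*)|&=\tfrac12\,|e^Tg_k+e^TN(x^*)\psi_k|+o(\|e\|^2)\\&\le M\omega_k(\omega_k+\|e\|)+o(\|e\|^2).\end{aligned} \tag{3.5}$$

In particular $v_k\to F(x^*)$. Therefore, by summing (2.16) from $k+1$ to infinity, we find

$$\tfrac14\beta a_{k+1}^2\le F(x^*)-v_k+M\Omega^2\le M\Omega(\Omega+S)+o(S^2). \tag{3.6}$$

Substitution in (3.2) gives $S^2\le M\Omega(\Omega+S)+o(S^2)$. Hence $S$ is at most a constant multiple of $\Omega$ for large $k$, as required. □

In the next two theorems the convergence of $\{x_k\}$ is a conclusion. It is derived from the bound on the length of the path by a trapping argument that is familiar for descent methods (see Absil, Mahony and Andrews [1], for instance). We call $J$ *complete* if its constraints vanish at $x^*$, and if their gradients at $x^*$ are a basis of the span of the gradients of all the constraints that vanish there. A complete set always exists.

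**Theorem 3.** Let conditions (A), (B) and (C) hold, and let $p$ be a positive integer. If

$$\lim_{k\to\infty}\sigma_k/\|d_{k+1-p}\|=0, \tag{3.7}$$

then the whole sequence $\{x_k\}$ converges to $x^*$, and

$$\lim_{k\to\infty}\|x_{k+1}-x^*\|/\|x_{k+1-p}-x^*\|=0. \tag{3.8}$$

Conversely, if $J$ is complete, then convergence to $x^*$ at the rate (3.8) implies (3.7).

**Proof.** Suppose that (3.7) holds. By (2.8), (2.11) and (2.12), for every $\theta>0$ we can reduce $\rho$ and increase $k_0$ so that

$$\omega_j\le\theta a_{j+1-p}\qquad\text{if } j+1-p\ge k_0\ \text{ and }\ x_{j+1-p},\dots,x_{j+1}\in U_\rho. \tag{3.9}$$

This is the only use that we make of (3.7). Such changes to $\rho$ and $k_0$ preserve Theorem 1 with the same $K$.

Take $\theta=1/(2K)$. In (2.18) we apply (3.9) to the terms with $j\ge k+p-1$, and we use $\omega_j\le M\Gamma^{p-1}a_k$ for the others. Thus there is a constant $K_2\ge1$ such that

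$$\sum_{j=k}^la_j\le K_2a_k\qquad\text{if } k_0\le k\le l\ \text{ and }\ x_k,\dots,x_{l+1}\in U_\rho. \tag{3.10}$$

By (A) we can choose $k\ge k_0$ with $\|e_k\|+(1+\Gamma)K_2a_k\le\rho$. Then $x_k$ and $x_{k+1}$ are in $U_\rho$. If $x_k,\dots,x_{l+1}\in U_\rho$, then (2.8) and (3.10) give $\|x_{l+2}-x_k\|\le(1+\Gamma)K_2a_k$, so $x_{l+2}\in U_\rho$ too. By induction the sequence stays in $U_\rho$, and its length is finite. Hence it converges, and its limit is the limit point $x^*$.

Now (3.10) holds with $l=\infty$ for all large $k$, and (3.9) shows that $\omega_j=o(a_{j+1-p})$. Theorem 2 therefore gives

$$\|e_{k+1}\|\le K_1\sum_{j\ge k}\omega_j=o\Big(\sum_{j\ge k+1-p}a_j\Big)=o(a_{k+1-p}). \tag{3.11}$$

The limit (3.8) follows from (2.9), which also shows that its denominators are eventually non-zero.

For the converse, let $J$ be complete, and let $x_k\to x^*$ at the rate (3.8). For large $k$ we have $\lambda_{ki}=0$ whenever $c_i(x^*)>0$. As $x^*$ is a Kuhn-Tucker point, it follows that $P(x^*)\nabla L(x^*,\lambda_k)=0$. Thus $\|g_k\|\le M\|e_{k+1}\|$, and (2.12) gives

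$$\sigma_k\le M\|e_{k+1}\|+o(a_k). \tag{3.12}$$

By (2.8) we have $a_k\le\Gamma^{p-1}a_{k+1-p}$ and $\|e_{k+1-p}\|\le\|e_{k+1}\|+p\Gamma^{p-1}a_{k+1-p}$. The second inequality and (3.8) imply $\|e_{k+1}\|=o(a_{k+1-p})$, so (3.7) is a consequence of (3.12). □

When $p=1$ and $J$ is complete, condition (B) is itself necessary. Indeed Q-superlinear convergence and (2.4) give $\|s_k^J\|\le M(\|e_{k+1}\|+a_k^2)=o(a_k)$. Therefore, for complete $J$ and under (A) and (C) alone, the sequence converges Q-superlinearly to $x^*$ if and only if

$$\|P_k(B_k-G_k)d_k\|+\|s_k^J\|=o(\|d_k\|). \tag{3.13}$$

We come now to the extension of Powell's two-step theorem, in which only the doubly projected matrix has to be accurate.

**Theorem 4.** Let conditions (A), (B) and (C) hold. If

$$\lim_{k\to\infty}\frac{\|P_k(B_k-G_k)P_kd_k\|}{\|d_{k-1}\|+\|d_k\|}=0, \tag{3.14}$$

then the whole sequence $\{x_k\}$ converges to $x^*$ at the two-step superlinear rate (1.5). Conversely, if $J$ is complete, then convergence to $x^*$ at this rate implies (3.14).

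**Proof.** If $x_{k-1},x_k\in U_\rho$, then (2.5), (2.8) and the boundedness of the matrices give

$$|\sigma_k-\hat\sigma_k|\le M\|(I-P_k)d_k\|\le M\|N_J(x_k)^Td_k\|\le M(\zeta_{k-1}+a_{k-1})a_{k-1}. \tag{3.15}$$

Here $a_{k-1}\le2\rho$ and $\zeta_{k-1}\to0$. Hence (3.14), together with (2.8), (2.11) and (2.12), implies property (3.9) with $p=2$. The first assertion now follows from the proof of Theorem 3. For the converse, Theorem 3 gives $\sigma_k=o(a_{k-1})$, and then (3.15) gives (3.14). □

To compare these theorems with earlier ones, we show that second order sufficiency supplies condition (C). Let (A) hold, let $x_k\to x^*$, and let $\sigma_k$ or $\hat\sigma_k$ be $o(a_k)$. Suppose that (C) fails for every choice $\beta=1/\tau$, $\tau=1,2,3,\dots$. Then there is a subsequence on which $\lambda_k\to\bar\lambda$, $d_k/a_k\to w$ with $N_J(x^*)^Tw=0$, and $\limsup d_k^TB_kd_k/a_k^2\le0$. On it $(I-P_k)d_k=o(a_k)$, so $d_k^T(B_k-G_k)d_k=o(a_k^2)$, which gives

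$$w^T\nabla^2L(x^*,\bar\lambda)\,w\le0. \tag{3.16}$$

Thus in this situation (C) holds if the Hessian of the Lagrangian function is positive definite on the null space of $N_J(x^*)^T$ for every limit point of the multipliers.

In Theorem 3 of [13] all constraints are treated as equations, and we let $J$ contain all of them. Then $s_k=0$. Equation (2.1) gives $\lambda_k\to\lambda^*$, so $G_k$ tends to the Hessian that is used in [13], and (C) holds by the last paragraph. Hence that theorem is a special case of Theorem 4.

Likewise, if $J$ is complete, then the null space of $N_J(x^*)^T$ lies in the critical cone. Therefore, for bounded matrices, the criterion (3.13) is valid under the primal-dual convergence and second order sufficiency of [9], its necessity being given by (3.12), which does not use (C). Under (A) and (C) it remains valid when both of these assumptions are dropped. The results of [9] and [14] do not need bounded matrices, however, and in that respect they are not contained in ours.

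Theorem 2 also provides orders of convergence. Let (A) and (C) hold, let $s_k^J=0$ for all $k$, and let the second derivatives be Lipschitz continuous near $x^*$. Then we may take $\zeta_k=0$, and $\omega_k\le\sigma_k+Ma_k^2$ near $x^*$. If $\sigma_k=O(a_k^2)$, then Theorem 3 applies, and (3.1), (3.10) and (2.9) give $\|e_{k+1}\|=O(\|e_k\|^2)$. If $\hat\sigma_k=O(a_k^2)$, then Theorem 4 applies, and the same bounds with (3.15) give $\|e_{k+1}\|=O(\|e_{k-1}\|^2)$.

## 4. Examples of Linear Convergence

In each example of this section the iterates converge linearly to the Kuhn-Tucker point $x^*=0$, so (3.8) fails for every $p$. The first five have positive definite matrices and $\hat\sigma_k=0$, and each violates just one hypothesis of Theorem 4.

Condition (C) cannot be omitted. If $n=1$, $m=0$, $F(x)=x^4$ and $B_k=12x_k^2$, then $B_k=G_k$ but $x_{k+1}=\frac23x_k$.

The bound on the multipliers cannot be omitted. Let $F(x)=-\frac12x^2$, let the constraint be $x^3=0$, let $J$ be empty, and let $B_k=3$. Then $x_{k+1}=\frac23x_k$ and $\lambda_k=-2/(3x_k)$, so $G_k=-1-6\lambda_kx_k=B_k$.

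The gradients that define $P_k$ have to be independent at $x^*$, and not merely at the iterates. Let $F(x)=\frac12x^2$, let the constraint be $x^2=0$, and let $B_k=1$. Then $x_{k+1}=\frac12x_k$ and $\lambda_k=\frac14$, while the choice $J=\{1\}$ would give $P_k=0$.

The bound on the matrices cannot be omitted. Let $x=(\xi_1,\xi_2)$, let $F=\frac12\xi_1^2$, let the constraint be $\xi_2-\xi_1^2=0$, and let $J=\{1\}$. At $x_k=(h,0)$ we choose

$$B_k=\begin{pmatrix}4&-1/h\\-1/h&1/(2h^2)\end{pmatrix}. \tag{4.1}$$

Then $d_k=(-\frac12h,0)$, $\lambda_k=\frac12$ and $G_k=\operatorname{diag}(2,0)$. The tangent space is spanned by $w=(1,2h)$, and $w^TB_kw=w^TG_kw=2$. Hence $\hat\sigma_k=0$.

Condition (B) cannot be omitted. Let $F=-\xi_1\xi_2$, let the constraints be $\xi_1\ge0$ and $\xi_2\ge0$, and let $J=\{1,2\}$, so that $P_k=0$. At $x_k=(h,0)$, $h>0$, the matrix

$$B_k=\begin{pmatrix}1&2\\2&6\end{pmatrix} \tag{4.2}$$

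gives $x_{k+1}=(0,\frac12h)$ and $\lambda_k=0$. We continue by exchanging the roles of the variables. Here $(G_k-B_k)d_k=(-\frac12h,0)$, whose projection onto the critical cone $\{d\ge0\}$ is zero. Thus the criterion of [9], which uses this projection, is not sufficient when second order sufficiency is replaced by uniform positive definiteness of the matrices.

Finally, it matters that $G_k$ is formed from the multipliers of the current subproblem. Wright [16] observed that non-unique multipliers can spoil the steps of Newton's method, and in the following example this happens on every iteration. Let $T$ be the rotation of $\mathbb R^2$ through $\pi/4$, and let $Q_i=T^i\operatorname{diag}(\frac34,\frac54)T^{-i}$, which depends only on $i$ modulo four. For $x=(y,t)\in\mathbb R^2\times\mathbb R$ we consider the calculation

$$\text{minimize } t\quad\text{subject to}\quad t-\tfrac12y^TQ_iy\ge0,\qquad i=0,1,2,3, \tag{4.3}$$

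with $B_k=\operatorname{diag}(Q_{k-1},0)$.

Let $y_0=(h,0)$, and consider $y_1=(h/5,h/5)$. We have $Q_0y_0+Q_{-1}(y_1-y_0)=0$. The four linearized constraints bound $t_1$ below by $-9h^2/40$, $-14h^2/40$, $-15h^2/40$ and $-10h^2/40$. Therefore $y_1$ and $t_1=-9h^2/40$ solve the subproblem, with multiplier one on constraint $0$ and zero on the others. By symmetry $y_{k+1}=\frac{\sqrt2}{5}Ty_k$ for all $k$, and the unit multiplier moves cyclically through the constraints.

The last component of $d_k$ is $O(\|y_k\|^2)$, so (A), (B) and (C) hold with $J$ empty. Moreover $B_k=\nabla^2L(x_k,\lambda_{k-1})$ exactly. Hence Theorems 3 and 4 would be false if $\lambda_{k-1}$ replaced $\lambda_k$ in the definition of $G_k$.

## 5. Further Considerations

The matrix $G_k$ is the one that the usual updating formulae estimate. Suppose that $B_{k+1}$ satisfies the secant equation

$$B_{k+1}d_k=\nabla L(x_{k+1},\lambda_k)-\nabla L(x_k,\lambda_k). \tag{5.1}$$

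Then $r_k=(B_{k+1}-B_k)d_k$ by (2.1). If $B_{k+1}-B_k\to0$, it follows that (3.9) holds with $p=1$ and $J$ empty. Thus, if (A) and (5.1) hold, if the matrices are uniformly positive definite, and if their changes tend to zero, then the iteration (1.3) converges Q-superlinearly, however degenerate the limit may be.

The results can also be combined with the global theory of [13]. The hypotheses of its Theorem 1 make the iterates, matrices and multipliers bounded, and its proof shows that $d_k^TB_kd_k\to0$. For uniformly positive definite matrices, therefore, (A) and (C) hold at every limit point. If the functions are twice continuously differentiable, if unit step lengths are eventually taken, and if (3.14) holds for a set $J$ that satisfies (B) and has independent gradients at some limit point, then that point is the only limit point and the rate (1.5) is obtained.

Two matters are outside our analysis. We have assumed that the linearized constraints are consistent and that unit step lengths are accepted, so the Maratos effect still has to be avoided by other means. Further, we have not shown that any particular updating formula gives (3.7) or (3.14) on a degenerate problem. On some problems no formula can do so under conditions (A), (B) and (C), because a constraint such as $x^2=0$ forces a linear rate for every choice of $B_k$.
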